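# A Quasi-Polynomial-Time (ln r − ln ln r + O(1))-Approximation for Vector Scheduling with Submodular Penalties on Parallel Machines, and Nearly Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector scheduling with submodular rejection penalties on identical parallel machines. The dimension is unrestricted, but the largest component of each job is at most $r$ times its smallest component. Cheng and Wang gave a polynomial-time algorithm whose ratio grows linearly in $r$. We determine the dependence on $r$ that is possible in quasi-polynomial time, up to an additive 1. Let $\rho$ be the root of $\rho=1+(r-1)e^{-\rho}$, so that $\rho=\ln r-\ln\ln r+o(1)$. For fixed $r>1$ and $\varepsilon>0$, we give a deterministic quasi-polynomial-time $(\rho+1+\varepsilon)$-approximation algorithm for any nonnegative submodular penalty given by a value oracle. If no job has a component larger than $\delta$ times the optimal value, the ratio is also at most $\rho+1/(4(\rho-1))+\delta+\varepsilon$. Conversely, approximation within $\rho-\varepsilon$ is NP-hard, even for such small jobs and without rejection.

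## 1. Introduction

Makespan minimization on identical machines goes back to Graham [1], whose list scheduling rule has ratio $2-1/m$ on $m$ machines. Bartal et al. [2] allowed jobs to be rejected at a price, which is added to the makespan.

In vector scheduling, each job has $d$ components, and the makespan is the largest load of any machine in any dimension. Chekuri and Khanna [3] ruled out constant ratios for unrestricted $d$ unless NP = ZPP. The ratio $O(\log d/\log\log d)$ is achievable [4, 5]. Sandeep [6] proved hardness within $(\log d)^{1-\varepsilon}$, unless NP has randomized quasi-polynomial-time algorithms. These hard instances have zero components.

For submodular penalties, Liu and Li [7] obtained the ratio $2-1/m$ when $d=1$. Liu et al. [8] obtained $\min\{r,d\}$ on one machine, where $r$ bounds the quotient of the largest and smallest components of every job. Cheng and Wang [9] combined these results into a $(2-1/m)\min\{r,d\}$-approximation algorithm on parallel machines. For bounded $r$, their ratio is therefore bounded in all dimensions.

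The factor $r$ in [9] comes from replacing each job by its smallest component. We ask how much of this factor is inherent: *what is the best ratio as a function of $r$ alone?* We answer this for quasi-polynomial time. Let $\rho=\rho(r)$ be the root of

$$\rho=1+(r-1)e^{-\rho}. \tag{1}$$

For every fixed $r>1$ and $\varepsilon>0$, we prove the following.

- The ratio $\rho+1+\varepsilon$ is achievable in quasi-polynomial time. If all components are at most $\delta$ times the optimal value, so is $\rho+1/(4(\rho-1))+\delta+\varepsilon$ (Theorem 7).
- The running time is polynomial if some optimal solution has a bounded number of jobs on each machine (Corollary 8).
- The ratio $\rho-\varepsilon$ is NP-hard, even when both restrictions hold and rejection is forbidden (Theorem 11).

For example, let $r=100$. The guarantee of [9] approaches 200 for large $m$ and $d$. We achieve 4.63 in quasi-polynomial time, while 3.62 is NP-hard. We know of no published dimension-free ratio that is sublinear in $r$, and of no published lower bound that grows with $r$.

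The constant $\rho$ has appeared in covering problems. The value $\rho(3)\approx1.463$ is the facility location bound of Guha and Khuller [10], and our hardness proof ends with the same optimization as theirs. Nutov et al. [11] obtained the ratio $\rho(\theta+1)$ for activation edge-cover with parameter $\theta$.

Our algorithm samples configurations and treats the leftover jobs crudely, as in Round & Approx [12]. It groups the configurations in the manner of Shmoys and Tardos [13]. Rejection is decided by a random threshold, as in Li et al. [14]. Their general conversion turns a ratio $\alpha$ into $(1-e^{-1/\alpha})^{-1}\approx\alpha+1/2$, and Lemma 6 avoids this loss in our setting. The hardness proof uses Feige's set systems [15], in a form like that of [16]. Dimensions indexed by small sets come from [3], and set systems with small intersections were used for vector bin packing in [6].

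Section 2 fixes notation. Section 3 gives the algorithm, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

**Definition 1.** A function $\pi:2^J\to\mathbb Q_{\ge0}$ is *submodular* if $\pi(X\cup Y)+\pi(X\cap Y)\le\pi(X)+\pi(Y)$ for all $X,Y\subseteq J$.

An instance of vector scheduling with submodular penalties on parallel machines (VSSP-PM) has jobs $J=[n]$, $m\le n$ identical machines, positive rational vectors $\mathbf p_j=(p_j^1,\dots,p_j^d)$, and a submodular function $\pi$ given by a value oracle. We assume neither monotonicity nor $\pi(\varnothing)=0$. The *load* of a set $S$ of jobs is $L(S)=\max_k\sum_{j\in S}p_j^k$. A solution is a partition $(A_1,\dots,A_m,R)$ of $J$, and its cost is

$$\max_{i\in[m]}L(A_i)+\pi(R).$$

We write OPT for the minimum cost. We write $N$ for the input length, including a bound on the bit length of the values of $\pi$. Quasi-polynomial time means time $2^{(\log N)^{O(1)}}$.

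Put $a_j=\min_kp_j^k$ and $b_j=\max_kp_j^k$. Throughout, $r>1$ is a fixed rational number, and $b_j\le ra_j$ for all $j$. The *volume* and the *excess* of a set $S$ are

$$a(S)=\sum_{j\in S}a_j,\qquad \Delta(S)=L(S)-a(S)\ge0.$$

Equation (1) has a unique root, and $\rho>1$. Since $\rho=\ln(r-1)-\ln(\rho-1)$, we have $\rho=\ln r-\ln\ln r+o(1)$ as $r\to\infty$. Moreover,

$$(r-1)e^{-\alpha}\le\alpha-1\qquad\text{for all }\alpha\ge\rho. \tag{2}$$

**Lemma 2.** *The function $L$ is monotone and subadditive. If $D\subseteq C$, then $L(D)\le a(D)+\Delta(C)$.*

*Proof.* The first claim holds because $L$ is a maximum of nonnegative additive functions. Deleting $C\setminus D$ from $C$ lowers every coordinate by at least $a(C)-a(D)$, which gives the second. □

For $x\in[0,1]^J$, define

$$\hat\pi(x)=\int_0^1\pi(\{j:x_j<\theta\})\,d\theta .$$

This is the Lovász extension of $A\mapsto\pi(J\setminus A)$. At the indicator vector of $A$, it equals $\pi(J\setminus A)$.

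**Lemma 3** (see [17, 18]). *The function $\hat\pi$ is convex. It can be minimized exactly over a nonempty rational polytope, given by linear inequalities and possibly auxiliary variables, in time polynomial in $N$ and the length of this description.*

## 3. An Approximation Algorithm for the VSSP-PM Problem

Scale the instance so that all components are integers. Fix an optimal solution with makespan $T^*$ and rejected set $R^*$. Let $p^*$ be the largest $b_j$ among its accepted jobs, or 0 if there are none. Fix rational constants $\eta\in(0,1/2)$ and $\alpha\ge\rho$.

### 3.1. A Fractional Cover by Configurations

The algorithm guesses a value $T$ for $T^*$ and a value $P\le T$ for $p^*$. Set

$$H=\frac{(1+\eta)(1+3\eta)}{(1-\eta)^2}\,T .$$

**Lemma 4.** *In time $N^{O(1+\log d)}$, we can compute $x\in[0,1]^J$ and a list of sets $C\subseteq J$ with weights $y_C>0$ such that:*

1. *$L(C)\le H$ for every listed $C$;*
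2. *$\sum_Cy_C\le2m$ and $\sum_Cy_CL(C)\le(1-\eta)mH$;*
3. *$\sum_{C\ni j}y_C\ge x_j$ for all $j$, and $x_j=0$ if $b_j>P$;*
4. *$\hat\pi(x)\le\pi(R^*)$ if $T\ge T^*$ and $P\ge p^*$.*

We call the listed sets *configurations*.

*Proof.* Let $\ell$ be the least positive integer with $(1+\eta)^\ell\ge d/\eta$, and put $\lambda=\eta T/\ell$. A job with $b_j\le P$ is *small* if $b_j\le\lambda$, and *big* otherwise. Let $\mathcal B$ consist of all sets of big jobs with load at most $T$, including $\varnothing$. A big job has $a_j>\lambda/r$, so each member of $\mathcal B$ has at most $r\ell/\eta$ jobs. Hence $|\mathcal B|\le(n+1)^{r\ell/\eta}$.

Using Lemma 3, minimize $\hat\pi(x)$ subject to

$$
\begin{aligned}
&\sum_{B\in\mathcal B}z_B=m,\qquad x_j=\sum_{B\in\mathcal B}z_{Bj}\le1 &&(j\in J),\\
&0\le z_{Bj}\le z_B &&(B\in\mathcal B,\ j\in J),\\
&z_{Bj}=z_B\cdot\mathbf 1[j\in B] &&(B\in\mathcal B,\ j\text{ not small}),\\
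&\sum_{j}z_{Bj}\,p_j^k\le z_BT &&(B\in\mathcal B,\ k\in[d]).
\end{aligned}\tag{3}
$$

The program is feasible, since we may take $z_\varnothing=m$ and $x=0$. Suppose that $T\ge T^*$ and $P\ge p^*$. Let $z_B$ count the machines of the optimal solution whose set of big jobs is $B$, and let $z_{Bj}$ indicate that $j$ is on one of them. This is feasible and has value $\pi(R^*)$, which proves (4) of the lemma.

It remains to construct the configurations. Let $q$ be a power of two with $n\le q<2n$. For each $B$ with $z_B>0$, form a random set $C_B$ consisting of $B$ and some small jobs. A small job $j$ is included with probability $\lceil qz_{Bj}/z_B\rceil/q$, and these events are $(\ell+1)$-wise independent. To realize this, evaluate a random polynomial of degree at most $\ell$ over $\mathbb F_q$ at $n$ distinct points. The sample space has size $q^{\ell+1}$.

We need a moment bound. Let $Y=\sum_iY_i$ be a sum of independent variables in $[0,\lambda]$, and let $c\ge0$. The variable $Y_i$ is independent of $Y-Y_i$, and $Y\le\lambda+(Y-Y_i)$. Thus, for integers $s\ge1$,

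$$
\begin{aligned}
\mathbb E(c+Y)^s&=c\,\mathbb E(c+Y)^{s-1}+\sum_i\mathbb E\big[Y_i(c+Y)^{s-1}\big]\\
&\le(c+\mathbb EY)\,\mathbb E(c+\lambda+Y)^{s-1}.
\end{aligned}
$$

Induction gives

$$\mathbb E(c+Y)^\ell\le(c+\mathbb EY+\ell\lambda)^\ell. \tag{4}$$

The left side depends only on joint distributions of at most $\ell$ variables, so $\ell$-wise independence suffices.

Condition on an event $j\in C_B$ of positive probability. The other inclusions remain $\ell$-wise independent, with unchanged probabilities. Let $X$ be the load of $C_B$ in one dimension. Rounding up the probabilities adds at most $n\lambda/q\le\lambda$ to its mean, and conditioning adds at most $\lambda$. Hence $\mathbb EX\le T+2\lambda$, and inequality (4) gives $\mathbb EX^\ell\le((1+3\eta)T)^\ell$. Put $T_1=(1+\eta)(1+3\eta)T$. Markov's inequality and a union bound over the dimensions yield

$$\Pr[L(C_B)>T_1\mid j\in C_B]\le d(1+\eta)^{-\ell}\le\eta. \tag{5}$$

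Enumerate the sample spaces. For each outcome $C$ with $L(C)\le T_1$, set

$$y_C=\frac1{1-\eta}\sum_Bz_B\Pr[C_B=C].$$

By (5), $\sum_{C\ni j}y_C\ge\sum_Bz_{Bj}=x_j$. Also, $\sum_Cy_C\le m/(1-\eta)$ and $T_1=(1-\eta)^2H$. Properties 1–3 follow. Since $\ell=O(1+\log d)$, the running time is as claimed. □

### 3.2. Scheduling a Given Set of Accepted Jobs

Fix the output of Lemma 4, and put

$$v=\frac1{mH}\sum_ja_jx_j,\qquad\gamma=1-v.$$

Properties 2 and 3 give $\sum_ja_jx_j\le\sum_Cy_Ca(C)\le(1-\eta)mH$. Therefore,

$$\eta\le\gamma\le1,\qquad\sum_Cy_C\Delta(C)\le\gamma mH. \tag{6}$$

For $A\subseteq\{j:x_j>0\}$ and $t\ge0$, define

$$V(A)=\frac{a(A)}{mH},\qquad S_t(A)=\frac{r-1}{mH}\sum_{j\in A}a_je^{-tx_j}.$$

The next algorithm uses $t$ times the fractional cover. Jobs in a selected configuration share its excess, and the other jobs are scheduled individually.

> **Algorithm 1.**
>
> **Input:** A set $A\subseteq\{j:x_j>0\}$ and a rational $t\ge0$.
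>
> **Output:** A schedule of $A$.
>
> 1. Sort the configurations by nonincreasing excess. Represent them by consecutive intervals of lengths $ty_C$, starting at 0. Append an interval for the empty configuration so that the total length is the next integer $s\ge t\sum_Cy_C$.
> 2. For each $i\in[s]$ independently, let $C_i$ be the configuration at a uniform point of $[i-1,i)$. Put $U=A\setminus\bigcup_iC_i$ and $\Phi=\sum_i\Delta(C_i)+(r-1)a(U)$. By the method of conditional expectations, fix an outcome with $\Phi\le\mathbb E\Phi$.
> 3. Form the blocks $D_i=(A\cap C_i)\setminus\bigcup_{i'<i}C_{i'}$. Treat $D_i$ as an item of size $L(D_i)$, and each $j\in U$ as an item of size $b_j$.
> 4. Take the items in the order $D_2,\dots,D_s,D_1$, followed by the jobs of $U$. Put each on a machine of least total size.

The conditional expectations in Step 2 are explicit sums of products of rational numbers. For bounded $t$, the algorithm is therefore deterministic and polynomial in the size of its input and the fractional cover.

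**Lemma 5.** *Algorithm 1 returns a schedule of makespan at most*

$$H\big(t\gamma+V(A)\big)+\max\{H,\ HS_t(A)+P\}.$$

*Proof.* The probabilities of the independent events $j\in C_i$ sum to at least $tx_j$. Hence $\Pr[j\in U]\le e^{-tx_j}$ for $j\in A$. By (6), $\sum_i\mathbb E\Delta(C_i)\le t\gamma mH$. The chosen outcome thus satisfies

$$\Phi\le mH\big(t\gamma+S_t(A)\big). \tag{7}$$

Because of the sorting, every possible value of $\Delta(C_i)$ is at most $\mathbb E\Delta(C_{i-1})$. So every outcome satisfies

$$\sum_{i\ge2}\Delta(C_i)\le t\gamma mH. \tag{8}$$

By Lemma 2, $L(D_i)\le\min\{H,\ a(D_i)+\Delta(C_i)\}$, and the load of a machine is at most the total size of its items. When an item is placed, its machine holds at most $1/m$ of the total size of the earlier items.

Every block is preceded only by blocks among $D_2,\dots,D_s$. By (8), their total size is at most $mH(t\gamma+V(A))$. Thus every block finishes by $H(t\gamma+V(A))+H$.

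The total size of all items is at most

$$\sum_i\Delta(C_i)+a(A\setminus U)+ra(U)=\Phi+a(A).$$

By (7), every job of $U$ therefore finishes by $H(t\gamma+V(A)+S_t(A))+P$. □

### 3.3. The VSSP-PM Problem

We choose the accepted set among the sets $A_\theta=\{j:x_j\ge\theta\}$. A job with $x_j<1$ is less likely to be covered in Algorithm 1, but it is also more likely to be rejected. The next lemma shows that the second effect pays for the first.

**Lemma 6.** *Let $\theta$ be uniform in $(1-1/\alpha,1]$. Then $\mathbb E\,\pi(J\setminus A_\theta)\le\alpha\hat\pi(x)$. For every $t\ge0$ not depending on $\theta$,*

$$\mathbb E\big[V(A_\theta)+S_t(A_\theta)\big]\le v\big(1+(r-1)e^{-t}\big).$$

*Proof.* The first claim holds because $\theta$ has density $\alpha$ and $\pi\ge0$.

Job $j$ is accepted with probability $\varphi_j=\max\{0,1-\alpha(1-x_j)\}$. It suffices to prove

$$\varphi_j\big(1+(r-1)e^{-tx_j}\big)\le x_j\big(1+(r-1)e^{-t}\big), \tag{9}$$

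since we can then multiply by $a_j/(mH)$ and sum over $j$. Assume $\varphi_j>0$. Then $\varphi_j\le e^{-\alpha(1-x_j)}$. Convexity of the exponential function and (2) give

$$
\begin{aligned}
\varphi_j(r-1)e^{-tx_j}&\le(r-1)e^{-x_jt-(1-x_j)\alpha}\\
&\le x_j(r-1)e^{-t}+(1-x_j)(\alpha-1).
\end{aligned}
$$

Adding $\varphi_j=1-\alpha(1-x_j)$ proves (9). □

> **Algorithm 2.**
>
> **Input:** An instance of VSSP-PM.
>
> **Output:** A feasible solution.
>
> 1. Record the solution that rejects all jobs.
> 2. For each power $T$ of $1+\eta$ in $[1,(1+\eta)\sum_jb_j]$ and each $P\in\{b_j:b_j\le T\}$, apply Lemma 4 and perform Step 3.
> 3. For each of the at most $n+1$ sets $A_\theta$ with $\theta\in(1-1/\alpha,1]$, and each multiple $t$ of $\eta$ in $[0,\alpha+1/\eta]$, schedule $A_\theta$ by Algorithm 1 and reject the other jobs. Record this solution.
> 4. Output the cheapest recorded solution.

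**Theorem 7.** *Fix $r>1$ and $\varepsilon>0$. For suitable constants $\alpha$ and $\eta$, Algorithm 2 runs in deterministic time $N^{O(1+\log d)}$ and returns a solution of cost at most*

$$\min\left\{(\rho+1+\varepsilon)\,\mathrm{OPT},\ \ \Big(\rho+\frac1{4(\rho-1)}+\varepsilon\Big)\mathrm{OPT}+p^*\right\}.$$

*The constant in the exponent depends on $r$ and $\varepsilon$.*

*Proof.* The running time follows from Lemma 4. If $T^*=0$, Step 1 records an optimal solution. Otherwise, consider an iteration with $T^*\le T\le(1+\eta)T^*$ and $P=p^*$. Then $H=(1+O(\eta))T^*$, and $\hat\pi(x)\le\pi(R^*)$.

Choose $\theta$ as in Lemma 6, and abbreviate $V=V(A_\theta)$ and $S_t=S_t(A_\theta)$. Let $M_\theta$ be the least makespan found for $A_\theta$. Rounding $t$ up to a multiple of $\eta$ adds at most $\eta$ to $t\gamma$ and does not increase $S_t$. By Lemma 5, every real $t\in[0,\alpha+\ln(1/\eta)]$ therefore satisfies

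$$M_\theta/H\le\eta+t\gamma+V+\max\{1,\ S_t+P/H\}. \tag{10}$$

*First bound.* Take $t=\alpha$. Since $P\le H$, the maximum in (10) is at most $1+S_\alpha$. Lemma 6 and (2) give

$$\mathbb EM_\theta/H\le\eta+\alpha\gamma+1+\alpha v=\alpha+1+\eta. \tag{11}$$

*Second bound.* Here we let $t$ depend on $\theta$. Put $t_0=\alpha+\ln(1/\gamma)$ and $S=S_{t_0}$. By (6), $t_0\le\alpha+\ln(1/\eta)$. We claim that some $t\in[0,t_0]$ satisfies

$$t\gamma+\max\{1,S_t\}\le\alpha\gamma+v+S. \tag{12}$$

Since every $x_j\le1$, we have $S_t\le e^{t_0-t}S$ for $t\le t_0$. We distinguish three cases, using $\ln u\le u-1$.

*Case 1: $S\ge1$.* Take $t=t_0$. Then (12) follows from $\gamma\ln(1/\gamma)\le1-\gamma=v$.

*Case 2: $e^{-t_0}\le S<1$.* Take $t=t_0+\ln S$, so that $S_t\le1$. The left side of (12) is

$$\alpha\gamma+\gamma\ln(S/\gamma)+1\le\alpha\gamma+S-\gamma+1=\alpha\gamma+v+S.$$

*Case 3: $S<e^{-t_0}$.* Take $t=0$, so that $S_t<1$. The left side of (12) is $1=\gamma+v\le\alpha\gamma+v$.

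This proves the claim. The number $t_0$ does not depend on $\theta$, so Lemma 6 and (2) give

$$\mathbb E[V+S]\le v\big(1+\gamma(r-1)e^{-\alpha}\big)\le v+v\gamma(\alpha-1).$$

Combining this with (10) and (12), we obtain

$$
\begin{aligned}
\frac{\mathbb EM_\theta-P}{H}&\le\eta+\alpha(1-v)+2v+v(1-v)(\alpha-1)\\
&=\eta+\alpha+v-(\alpha-1)v^2\\
&\le\eta+\alpha+\frac1{4(\alpha-1)}.
\end{aligned}\tag{13}
$$

The output costs at most $\mathbb EM_\theta+\mathbb E\pi(J\setminus A_\theta)\le\mathbb EM_\theta+\alpha\pi(R^*)$. Recall that $\mathrm{OPT}=T^*+\pi(R^*)$. Both bounds now follow from (11) and (13), when $\eta$ and $\alpha-\rho$ are small enough. □

**Corollary 8.** *Fix $r>1$, $\varepsilon>0$ and an integer $k_0$. Suppose that the optimal solution fixed above has at most $k_0$ jobs on each machine. Then the guarantee of Theorem 7 is achievable in polynomial time, for unrestricted $d$.*

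*Proof.* In Lemma 4, declare every job with $b_j\le P$ to be big, and keep in $\mathcal B$ only the sets of at most $k_0$ jobs. Program (3) then has polynomial size. The weights $y_B=z_B$ have properties 1–4, and the rest of the argument is unchanged. □

## 4. Hardness of the VSSP-PM Problem

### 4.1. Set Systems with Small Intersections

A *label cover* instance consists of a bipartite graph $(U,W,E)$, alphabets $\Sigma_U$ and $\Sigma_W$, and a map $\psi_{uw}:\Sigma_U\to\Sigma_W$ for each edge $uw$. A labeling satisfies $uw$ if $\psi_{uw}$ maps the label of $u$ to the label of $w$.

**Lemma 9** (see [19, 20]; also [6, Theorem 2.7]). *For every $s>0$, it is NP-hard to distinguish label cover instances in which some labeling satisfies all edges from those in which no labeling satisfies more than an $s$ fraction. This holds for biregular graphs whose degrees and alphabet sizes are bounded by a function of $s$.*

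The next lemma is Feige's coverage theorem [15], with additional control of sizes and intersections. We include a proof because we need all these properties at once.

**Lemma 10.** *For every $\eta\in(0,1/3)$ there is an integer $Q$ such that the following problem is NP-hard for every fixed integer $g\ge1$. The input is an indexed family $\mathcal F$ of subsets of a set $X$, with $|X|=mK$. The integer $K$ is at least $g$ and is bounded by a function of $\eta$ and $g$. Each set has at most $K$ elements, each element is in at most $Q$ sets, and two different sets share at most $K/g$ elements. The task is to distinguish these cases:*

- *Yes: some $m$ members of $\mathcal F$ partition $X$.*
- *No: every $\mathcal G\subseteq\mathcal F$ leaves at least $(e^{-|\mathcal G|/m}-\eta)|X|$ elements uncovered.*

*Proof.* Put $\beta_0=\ln(1/\eta)$. Choose an integer $h\ge2$ such that $(1-1/h)^{\beta h}\ge e^{-\beta}-\eta/3$ for all $\beta\in[0,\beta_0]$. Put $M=3h\beta_0/\eta$, and apply Lemma 9 with $s=\eta/(3h^2M^2)$. Let $m_0=|U|$.

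*The initial system.* Let $X_0$ consist of all tuples $(w,u_1,\dots,u_h,\chi)$, where $w\in W$, the $u_i$ are neighbors of $w$ (repetitions allowed), and $\chi:\Sigma_W\to[h]$. For $u\in U$ and $\sigma\in\Sigma_U$, let $F_{u,\sigma}$ contain the tuples for which some $i$ satisfies

$$u_i=u\quad\text{and}\quad\chi(\psi_{uw}(\sigma))=i.$$

If the degrees are $D_U$ and $D_W$, then $|X_0|=m_0K_0$ with $K_0=D_UD_W^{h-1}h^{|\Sigma_W|}$. In a uniform tuple, each $u_i$ is uniform in $U$. A union bound over $i$ therefore gives $|F_{u,\sigma}|\le K_0$. Each tuple lies in at most $h|\Sigma_U|$ sets. Let $Q\ge2$ be a bound on this number that depends only on $\eta$.

Suppose that a labeling $\sigma(\cdot)$ satisfies all edges. A tuple then lies in $F_{u_i,\sigma(u_i)}$ for $i=\chi(\sigma(w))$. Hence the $m_0$ sets $F_{u,\sigma(u)}$ cover $X_0$. By their sizes, they partition it.

Now suppose that no labeling satisfies more than an $s$ fraction of the edges. Consider a subfamily of $\beta m_0$ sets. We show that it leaves at least an $e^{-\beta}-\eta$ fraction uncovered. We may assume that $\beta\le\beta_0$.

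Let $\Lambda_u$ be the set of labels $\sigma$ for which $F_{u,\sigma}$ is selected, so that $|\Lambda_u|$ has average $\beta$. For a uniform tuple, put $\Pi_i=\psi_{u_iw}(\Lambda_{u_i})$. If the $\Pi_i$ are pairwise disjoint, the tuple is uncovered with probability at least $(1-1/h)^{\sum_i|\Lambda_{u_i}|}$ over $\chi$. By Jensen's inequality, the uncovered fraction is at least

$$(1-1/h)^{\beta h}-\Pr[\text{two of the }\Pi_i\text{ intersect}]. \tag{14}$$

By Markov's inequality, some $|\Lambda_{u_i}|$ exceeds $M$ with probability at most $\eta/3$. Fix $i\ne i'$, and let $\xi$ be the probability that $\Pi_i\cap\Pi_{i'}\neq\varnothing$ and both $|\Lambda_{u_i}|$ and $|\Lambda_{u_{i'}}|$ are at most $M$.

Label each $u$ by a uniform member of $\Lambda_u$. Independently, for each $w$, choose a uniform neighbor $u'$ and a fresh uniform $\sigma'\in\Lambda_{u'}$, and label $w$ by $\psi_{u'w}(\sigma')$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $\xi/M^2$, so $\xi\le sM^2$.

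The probability in (14) is thus at most $\eta/3+h^2sM^2=2\eta/3$. So (14) is at least $e^{-\beta}-\eta$.

*Reducing the intersections.* For each $x\in X_0$, give the sets $F$ containing $x$ distinct indices $\iota(x,F)\in[Q]$. Put $X=X_0\times[g]^Q$. Replace each set $F$ by the $g$ disjoint sets

$$F^c=\{(x,\omega):x\in F,\ \omega_{\iota(x,F)}=c\},\qquad c\in[g].$$

Let $m=gm_0$ and $K=K_0g^{Q-1}$. The new sets have size at most $K$, and each element lies in at most $Q$ of them. Copies of different sets share at most $K_0g^{Q-2}=K/g$ elements. A partition of $X_0$ by $m_0$ sets gives a partition of $X$ by $m$ sets.

In the No case, let $\mathcal G$ contain a fraction $\mu_F$ of the copies of each $F$. Form a random family $\mathcal G_0$ by selecting each $F$ independently with probability $\mu_F$. The fraction of $X$ left uncovered by $\mathcal G$ is the average of $\prod_{F\ni x}(1-\mu_F)$ over $x\in X_0$. This equals the expected fraction of $X_0$ left uncovered by $\mathcal G_0$. Since $\mathbb E|\mathcal G_0|=|\mathcal G|/g$, it is at least

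$$\mathbb E\,e^{-|\mathcal G_0|/m_0}-\eta\ \ge\ e^{-|\mathcal G|/m}-\eta. \qquad\square$$

### 4.2. The Reduction

**Theorem 11.** *Fix $r>1$ and $\varepsilon,\delta>0$. It is NP-hard to approximate VSSP-PM within $\rho-\varepsilon$ when $d$ is part of the input. This holds even if:*

- *the penalty is linear, or rejection is forbidden;*
- *every component is 1 or $r$, and is at most $\delta\,\mathrm{OPT}$;*
- *every optimal solution has at most $k_0(r,\varepsilon,\delta)$ jobs on each machine.*

*Proof.* Take an instance of Lemma 10, with $\eta$ and $g$ chosen at the end. Put $c=\lceil\rho^2\rceil$ and $\kappa=\lceil e^{-\rho}K\rceil$. Call $D\subseteq X$ *sparse* if

$$|D|\le cK\quad\text{and}\quad|D\cap F|\le\kappa\ \text{ for all }F\in\mathcal F.$$

The jobs are the elements of $X$, and there are $m$ machines. Each sparse set $D$ gives one dimension, in which job $j$ has component $r$ if $j\in D$ and 1 otherwise. Since $cK$ is bounded, the number of dimensions is polynomial. For every set $S$ of jobs,

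$$L(S)=|S|+(r-1)\max_{D\text{ sparse}}|S\cap D|. \tag{15}$$

Let $\pi(R)=cK|R|$. The argument below is the same if rejection is forbidden.

*Yes case.* Give each machine one set of the partition. By (15) and (1),

$$\mathrm{OPT}\le K+(r-1)\kappa\le K\Big(\rho+\frac{r-1}{g}\Big). \tag{16}$$

*No case.* Consider any solution of cost below $\rho^2K$. It rejects nothing, and $|A_i|\le cK$ for all $i$. Let $D_i$ be an inclusion-maximal sparse subset of $A_i$, and put

$$\mathcal G_i=\{F\in\mathcal F:|D_i\cap F|=\kappa\}.$$

By maximality, every element of $A_i\setminus D_i$ lies in a member of $\mathcal G_i$. So the elements of $A_i$ not covered by $\mathcal G_i$ all belong to $D_i$.

Counting incidences gives $\kappa|\mathcal G_i|\le Q|D_i|\le QcK$. Hence $|\mathcal G_i|\le G$, where $G=Qce^\rho$ does not depend on $g$. By the bound on pairwise intersections, $\mathcal G_i$ covers at least $\kappa|\mathcal G_i|-G^2K/g$ elements of $D_i$. Consequently,

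$$|D_i|\ge\Big|A_i\setminus\bigcup_{F\in\mathcal G_i}F\Big|+e^{-\rho}K|\mathcal G_i|-\frac{G^2K}{g}.$$

Put $\beta=|\bigcup_i\mathcal G_i|/m$. Summing over the machines and applying Lemma 10 gives

$$
\begin{aligned}
\frac1{mK}\sum_i|D_i|&\ge e^{-\beta}+e^{-\rho}\beta-\eta-\frac{G^2}g\\
&\ge e^{-\rho}(1+\rho)-\eta-\frac{G^2}g .
\end{aligned}
$$

The last step uses the tangent inequality $e^{-\beta}\ge e^{-\rho}(1+\rho-\beta)$. By (1),

$$1+(r-1)e^{-\rho}(1+\rho)=1+(\rho-1)(\rho+1)=\rho^2.$$

Averaging (15) over the machines now shows that

$$\mathrm{OPT}\ge K\Big(\rho^2-(r-1)\big(\eta+G^2/g\big)\Big). \tag{17}$$

Choose $\eta$ small and then $g$ large. The quotient of the bounds in (17) and (16) then exceeds $\rho-\varepsilon$.

Finally, in both cases $K\le\mathrm{OPT}\le rK$. The lower bound holds because a solution either rejects a job or puts at least $K$ jobs on some machine. The upper bound comes from putting $K$ jobs on each machine. So every component is at most $(r/g)\mathrm{OPT}$, which is at most $\delta\,\mathrm{OPT}$ for large $g$. An optimal solution has at most $rK$ jobs on each machine. □

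Theorems 7 and 11 together give the following.

**Corollary 12.** *Assume that some problem in NP has no deterministic quasi-polynomial-time algorithm. For fixed $r>1$, let $\tau(r)$ be the infimum of the ratios achievable for VSSP-PM in deterministic quasi-polynomial time. For $\delta>0$, let $\tau_\delta(r)$ be the same infimum over instances whose components are all at most $\delta\,\mathrm{OPT}$. Then*

$$\rho\le\tau(r)\le\rho+1,\qquad\rho\le\tau_\delta(r)\le\rho+\frac1{4(\rho-1)}+\delta .$$

*In particular, as $r\to\infty$,*

$$\tau(r)=\ln r-\ln\ln r+O(1),\qquad\lim_{\delta\to0}\tau_\delta(r)=\ln r-\ln\ln r+o(1).$$

## 5. Conclusions

For fixed $r$, the linear factor in the guarantee of Cheng and Wang can be replaced by $\ln r-\ln\ln r+O(1)$ in quasi-polynomial time. This is optimal up to an additive 1, unless NP has quasi-polynomial-time algorithms. For small jobs, the gap between our bounds tends to zero as $r$ grows. Since the lower bound holds without rejection, submodular penalties change the threshold by no more than these gaps. For unrestricted $d$, we obtain polynomial running time only under the hypothesis of Corollary 8.

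We have not determined whether the threshold for small jobs is exactly $\rho(r)$, or where the general threshold lies in $[\rho,\rho+1]$. It would also be interesting to obtain a logarithmic dependence on $r$ for unrelated machines. Algorithm 1 does not apply there, because it moves whole blocks freely between machines.
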